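\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\alg}{\textnormal{\texttt{DP-Leader}}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{Littlestone Classes Have Few Leaders:\\ A Short Proof of Private Online Learnability}
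\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification when the entire sequence of published predictors must be $(\epsilon,\delta)$-differentially private. Golowich and Livni proved that a class of Littlestone dimension $d$ can be learned in this model with $\tilde O(2^{8\cdot 2^d}\ln(T/\delta)/\epsilon)$ expected mistakes on any fixed realizable sequence of length $T$. We give a short, self-contained proof of their theorem. We enlarge the class by taking majority votes and regularize the empirical error so that, on every dataset, at most $(d+1)^{d+1}$ predictors are nearly optimal. The learner draws one of them, uses it until it has made many mistakes, and draws again. The analysis consists of elementary counting and two standard privacy calculations. It gives the better bound $O((d+1)^{2d+7}\ln(2T/\delta)/\epsilon)$, and it applies to adaptive adversaries as well.
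\end{abstract}

\section{Introduction}

A model trained on personal data can reveal that data, and differential privacy \cite{DMNS06} is the standard way to limit what it reveals. For binary classification from i.i.d.\ examples, the classes that can be learned privately are exactly those of finite Littlestone dimension \cite{ALMM19,BLM20}. These are also the classes that can be learned online without privacy \cite{Lit88}.

An online learner publishes a predictor in every round, on data that need not follow any distribution, so privacy is harder to maintain. Golowich and Livni \cite{GL21} showed that finite Littlestone dimension $d$ still suffices in the realizable setting. Their main theorem bounds the number of mistakes against an oblivious adversary by a quantity logarithmic in the horizon $T$ and doubly exponential in $d$. The proof distributes the examples at random over a forest of tournaments with guessed labels, and uses concentration for random permutations to show that many trees output the same predictor.

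In this work we prove the theorem with a different learner, whose analysis is much shorter:
\begin{itemize}
\item We show that every Littlestone class has an extension on which a regularized empirical error has at most $(d+1)^{d+1}$ near-minimizers, whatever the data (Lemma~\ref{lem:few}).
\item We deduce that lazily following a random near-minimizer is private and makes at most $(d+1)^{O(d)}\ln(2T/\delta)/\epsilon$ mistakes in expectation, against oblivious and adaptive adversaries alike (Theorem~\ref{thm:main}).
\end{itemize}
The learner does not split the data or guess labels. It uses randomness only for privacy, and its mistake bound holds in every run in which the Laplace noise is small. The proof needs no concentration inequality, uniform convergence, private histogram or composition theorem, and it invokes no outside result.

For small $\delta$, a factor of $\ln T$ is necessary already for point functions \cite{CLNSS24,LWY24}. We have not tried to optimize the dependence on $d$.

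\subsection{Related work}

Two later papers also prove the theorem of \cite{GL21}, or a variant of it. Li, Wang and Ye \cite{LWY25} obtain $2^{O(2^d)}\ln(T/\delta)/\epsilon$ mistakes against adaptive adversaries. They keep the tournaments, guessed labels and random permutations, and add lazy updates and a uniform convergence argument. Lyu \cite{Lyu26} obtains $\tilde O(d^{9.5}\ln T\ln(1/\delta)/\epsilon)$ mistakes against oblivious adversaries, by combining a refinement of the irreducibility technique of \cite{GGKM21} with random splitting of the data and a private halving algorithm. This dependence on $d$ is much better than ours. For adaptive adversaries, our bound improves on \cite{LWY25}, which is the best proved bound we know of. Lyu suggests that his method could be adapted to give $2^{O(d)}$ there.

The work closest to ours in technique is the private PAC learner of Moran and Yan \cite{MY26}. They assign a data-independent rank to predictors, show that predictors of higher rank form classes of smaller dimension and that overwhelming majorities raise the rank, and run an exponential mechanism with a bonus for rank. All of these ideas appear below, and our Claims~\ref{cl:dim} and~\ref{cl:good} are versions of their lemmas. Good sets, and the argument that finds them, go back to Malliaris and Shelah \cite{MS14}. Repeatedly adding their majorities to a class is studied in \cite{MMM25}.

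The candidate set of \cite{MY26} realizes every labelling of the sample that the class does, so it can grow with the sample, and it is analyzed through witness sets and maps between neighboring datasets. We instead discount the error according to the rank and keep only the near-minimizers. Their number does not depend on the sample size, even when accumulated over a whole realizable stream. To our knowledge these two counts (Lemmas~\ref{lem:few} and~\ref{lem:total}) and the resulting proof are new.

The privacy tools are standard: the exponential mechanism \cite{MT07}, restricted to near-optimal candidates as in \cite{CHS14}, and the sparse vector technique \cite{DNRRV09,DR14}. Asi, Feldman, Koren and Talwar \cite{AFKT23} alternate the exponential mechanism with the sparse vector technique to learn from finitely many experts, and our learner follows their scheme. The learners of \cite{LWY25,Lyu26} also keep a predictor until it has made many mistakes.

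\section{Preliminaries}

\subsection{Online Learning}

A \emph{predictor} is a function $\cX\to\{0,1\}$, and $\cH$ is a known class of predictors. In each round $t=1,\dots,T$ the learner publishes a predictor $h_t$, not necessarily in $\cH$, and then receives an example $(x_t,y_t)\in\cX\times\{0,1\}$. It makes a \emph{mistake} if $h_t(x_t)\ne y_t$. For a finite sequence $S$ of examples, $S_t$ denotes its prefix of length $t$, and $\err_S(f)$ is the number of examples in $S$ that $f$ labels incorrectly. We call $S$ \emph{realizable} if $\err_S(h^\star)=0$ for some $h^\star\in\cH$.

\myparagraph{Littlestone dimension.}
Consider a complete binary tree with a point of $\cX$ at each internal node, and the labels $0$ and $1$ on the two edges leaving that node. Each branch then spells out a sequence of examples. A class $\cF$ \emph{shatters} the tree if every branch is consistent with some member of $\cF$. The largest depth of a shattered tree is $\Ldim(\cF)$, with $\Ldim(\emptyset)=-1$. A class of dimension $0$ has one member and is trivial to learn, so we assume that $d=\Ldim(\cH)$ satisfies $1\le d<\infty$.

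\subsection{Differential Privacy}

Two sequences of the same length are \emph{neighbors} if they differ in at most one example.

\begin{definition}[Differential privacy]
Distributions $P_0,P_1$ are \emph{$(\epsilon,\delta)$-close} if $P_b(\cE)\le e^\epsilon P_{1-b}(\cE)+\delta$ for every event $\cE$ and both $b\in\{0,1\}$. An algorithm is \emph{$(\epsilon,\delta)$-differentially private} if its output distributions on any two neighbors are $(\epsilon,\delta)$-close.
\end{definition}

The Laplace distribution $\Lap(\sigma)$ has density proportional to $e^{-|u|/\sigma}$. A sample from it exceeds $B$ in absolute value with probability $e^{-B/\sigma}$.

\section{Problem Setup}\label{sec:setup}

We use the two models of \cite{GL21}.

\myparagraph{Oblivious adversaries.}
The examples are fixed in advance. The map from the examples to $(h_1,\dots,h_T)$ must be $(\epsilon,\delta)$-differentially private on all inputs, realizable or not. The mistake bound is required on realizable inputs.

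\myparagraph{Adaptive adversaries.}
The adversary picks $(x_t,y_t)$ after seeing $h_1,\dots,h_t$. (In \cite{GL21} it sees only $h_1,\dots,h_{t-1}$, which is a special case.) It is \emph{realizable} if the resulting sequence is always realizable, by an $h^\star$ that may depend on the run.

For privacy, the adversary names two examples $z_t^0,z_t^1$ in each round, and they must be equal in all rounds but at most one. In \emph{world} $b\in\{0,1\}$ the learner receives $z^b_t$ for every $t$. The learner is $(\epsilon,\delta)$-differentially private if, for every such adversary, the distributions of $(h_1,\dots,h_T)$ in the two worlds are $(\epsilon,\delta)$-close. An adversary that ignores the predictors recovers the oblivious definitions.

\section{Main Results}

\begin{theorem}[Private online learning]\label{thm:main}
Let $\cH$ have Littlestone dimension $d$, let $\epsilon,\delta\in(0,1)$, and let $T\ge1$. Against both oblivious and adaptive adversaries, \alg{} (Algorithm~\ref{alg:main}) has the following properties.
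\begin{itemize}
\item It is $(\epsilon,\delta)$-differentially private.
\item If the adversary is realizable, then
\[
\E\left[\sum_{t=1}^T\mathbf 1[h_t(x_t)\ne y_t]\right]=O\left(\frac{(d+1)^{2d+7}}{\epsilon}\,\ln\frac{2T}{\delta}\right),
\]
where the implied constant is absolute.
\end{itemize}
\end{theorem}

Since $(d+1)^{2d+7}\le 2^{d(2d+7)}\le 2^{8\cdot 2^d}$, this gives the privacy guarantee and the mistake bound $\tilde O(2^{8\cdot2^d}\ln(T/\delta)/\epsilon)$ of \cite[Theorem~4.1]{GL21}, with \alg{} in place of their algorithm. It also implies their $\tilde O_d(\sqrt T)$ bound for adaptive adversaries \cite[Theorem~4.2]{GL21}. As in those theorems, the learner is improper and no claim is made about running time.

\section{Algorithm}

We first enlarge $\cH$, without looking at the data.

\begin{definition}[Good sets and experts]
A finite set $U$ of \emph{at least two} predictors is \emph{good} if, at every $x\in\cX$, one of the two labels is given by fewer than $|U|/(d+1)$ members of $U$. Its \emph{majority} $\maj(U)$ is the predictor that gives each $x$ the other label. Let
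\[
\cH_0=\cH,\qquad \cH_{r+1}=\{\maj(U): U\subseteq\cH_r\text{ is good}\}.
\]
An \emph{expert} is a pair $a=(f,r)$ with $0\le r\le d$ and $f\in\cH_r$. We call $r$ its \emph{rank}.
\end{definition}

The parameters of the algorithm are
\begin{gather*}
\lambda=\frac d{d+1},\qquad N=(d+1)^{d+1},\qquad K=(2d+1)N,\qquad \eta=\frac{\epsilon}{4K},\qquad \beta=\frac{\delta}{2K},\\
\Delta=2+\frac1\eta\ln\frac N\beta,\qquad B=\frac6\epsilon\ln(2T^2),\qquad \theta=3(2d+1)\Delta+2B.
\end{gather*}
The \emph{cost} of an expert on a sequence $S$ is
\begin{equation}\label{eq:cost}
c_S(f,r)=\lambda^r\err_S(f)+2(d-r)\Delta .
\end{equation}
For a given $S$ the cost takes finitely many values, so it has a minimum $c^*_S$. The set of \emph{leaders} is
\[
W_S=\{a: c_S(a)<c_S^*+\Delta\}.
\]
It is nonempty, and it is finite by Lemma~\ref{lem:few} below. Let $p_S$ be the distribution on $W_S$ given by
\[
p_S(a)=\frac{e^{-\eta c_S(a)}}{Z_S},\qquad Z_S=\sum_{a\in W_S}e^{-\eta c_S(a)} .
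\]
The learner works in \emph{epochs}. In each one it draws a leader and follows it until a noisy count of that epoch's mistakes reaches a noisy threshold.

\begin{algorithm}[ht]
\caption{\alg{} (halts once round $T$, including its test, is over)}\label{alg:main}
\begin{algorithmic}
\STATE Set $t=0$.
\FOR{epoch $i=1$ to $K$}
  \STATE Draw $(f,r)\sim p_{S_t}$, where $S_t$ is the sequence of examples seen so far.
  \STATE Draw $\xi\sim\Lap(6/\epsilon)$ and set $m=0$.
  \REPEAT
    \STATE Increase $t$ by one, publish $h_t=f$, and receive $(x_t,y_t)$.
    \STATE Increase $m$ by one if $f(x_t)\ne y_t$.
    \STATE Draw $\nu_t\sim\Lap(6/\epsilon)$.
  \UNTIL{$m+\nu_t\ge\theta+\xi$}
\ENDFOR
\STATE Publish the all-zero predictor in any remaining rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Technical Overview}

\myparagraph{Few leaders.}
The empirical error alone can have infinitely many minimizers. For example, if $\cH$ consists of the point functions on an infinite domain and all labels so far are $0$, then all but finitely many members of $\cH$ are consistent. Here $\cH_1$ contains just the all-zero predictor, and its higher rank makes it the only leader. The same happens in general: a large set of cheap experts of one rank contains a good set, whose majority is cheaper still. This gives our main lemma, which is proved in Section~\ref{sec:few}.

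\begin{lemma}[Few leaders]\label{lem:few}
For every finite sequence $S$, realizable or not, at most $N$ experts $a$ satisfy $c_S(a)<c^*_S+2\Delta$.
\end{lemma}

\myparagraph{Privacy.}
Changing one example can remove an expert from $W_S$ only if its cost is close to the cutoff. There are at most $N$ such experts, and each is very unlikely to be drawn, so they can be charged to $\delta$. On the other leaders, the draw behaves like the usual exponential mechanism. The stopping tests are cheap because each example is counted in at most one epoch.

\myparagraph{Mistake bound.}
On a realizable sequence the minimum cost stays between $0$ and $2d\Delta$. Since costs only increase, Lemma~\ref{lem:few} implies that at most $K$ experts are ever leaders. When the noise is small, each completed epoch removes one of them for good, at the price of about $\theta$ mistakes.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

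\myparagraph{Privacy:}
We treat a single draw and the tests of a single epoch, and then multiply.

\begin{claim}\label{cl:draw}
If $S,S'$ are neighbors, then $p_S(W_S\setminus W_{S'})\le\beta$, and $(1-\beta)\,p_S(a)\le e^{2\eta}p_{S'}(a)$ for every $a\in W_S\cap W_{S'}$.
\end{claim}

\begin{proof}
Each cost, and hence the minimum cost, differs by at most $1$ between $S$ and $S'$. So every $a\in W_S\setminus W_{S'}$ has $c_S(a)\ge c^*_S+\Delta-2$. As $Z_S\ge e^{-\eta c_S^*}$, this gives $p_S(a)\le e^{-\eta(\Delta-2)}=\beta/N$. By Lemma~\ref{lem:few} there are at most $N$ such experts, which proves the first assertion. Applying it with $S$ and $S'$ exchanged,
\[
(1-\beta)Z_{S'}\le\sum_{a\in W_S\cap W_{S'}}e^{-\eta c_{S'}(a)}\le e^\eta Z_S .
\]
Together with $e^{-\eta c_S(a)}\le e^\eta e^{-\eta c_{S'}(a)}$, this proves the second.
\end{proof}

The next claim is the usual sparse vector argument \cite{DR14}.

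\begin{claim}\label{cl:test}
Let $\xi,\nu_1,\dots,\nu_n$ be independent $\Lap(6/\epsilon)$ variables, and let $m,m'\in\mathbb R^n$ satisfy $|m_j-m'_j|\le1$ for all $j$. Let $q(m)$ be the probability that the test $m_j+\nu_j\ge\theta+\xi$ fails for all $j<n$ and has a prescribed outcome for $j=n$. Then $q(m)\le e^{\epsilon/2}q(m')$.
\end{claim}

\begin{proof}
Add $1$ to $\xi$ and, if the last test is prescribed to succeed, add $2$ to $\nu_n$. This translation takes every noise vector that gives the required outcomes for $m$ to one that gives them for $m'$. Its $\ell_1$-length is at most $3$, so it changes the density by a factor of at most $e^{3\epsilon/6}$.
\end{proof}

Fix an adversary in the privacy game of Section~\ref{sec:setup}. By conditioning on its coins, we may assume that it is deterministic. The \emph{transcript} $\tau$ of a run lists the experts drawn and the outcomes of all tests. Let $P_b$ be its distribution in world $b$, which has finite support.

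A transcript determines $h_1,\dots,h_T$, and therefore also the neighboring sequences $S^0,S^1$ that the adversary names in response. By induction on the rounds, the learner's coins produce $\tau$ in world $b$ exactly when they produce $\tau$ on the fixed input $S^b$. Each epoch uses fresh coins, so
\[
P_b(\tau)=\prod_i p_i^b\,q_i^b ,
\]
where $i$ ranges over the at most $K$ epochs of $\tau$. Here $p_i^b$ is the probability of drawing the $i$th expert of $\tau$ given the prefix of $S^b$ before epoch $i$. The factor $q_i^b$ is the probability that the tests of epoch $i$, applied to that expert's mistake counts on $S^b$, have the outcomes listed in $\tau$.

Call $\tau$ \emph{bad} if one of its experts is not a leader for the corresponding prefix of $S^1$. When a draw is made, both prefixes are already determined and are neighbors. Claim~\ref{cl:draw} and a union bound therefore give $P_0(\text{bad})\le K\beta=\delta/2$.

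Now suppose that $P_0(\tau)>0$ and $\tau$ is not bad. Claim~\ref{cl:draw} gives $(1-\beta)p_i^0\le e^{2\eta}p_i^1$ for every $i$. The count restarts in each epoch, so $q_i^0=q_i^1$ unless epoch $i$ contains the round where $S^0$ and $S^1$ differ. In that epoch the counts differ by at most $1$, and Claim~\ref{cl:test} gives $q_i^0\le e^{\epsilon/2}q_i^1$. Hence
\[
(1-\delta/2)P_0(\tau)\le(1-\beta)^KP_0(\tau)\le e^{2\eta K+\epsilon/2}P_1(\tau)=e^\epsilon P_1(\tau).
\]
Summing over the transcripts in an event $\cE$ that are not bad, we get
\[
P_0(\cE)\le e^\epsilon P_1(\cE)+\delta/2+P_0(\text{bad})\le e^\epsilon P_1(\cE)+\delta.
\]
The two worlds play symmetric roles and the published predictors are a function of $\tau$, so the learner is $(\epsilon,\delta)$-differentially private.

\myparagraph{Utility:}
For a realizable sequence $S$ of length $T$, write $c_t,c_t^*,W_t$ for $c_{S_t},c^*_{S_t},W_{S_t}$. Costs are nonnegative and nondecreasing in $t$, and the expert $(h^\star,0)$ always costs $2d\Delta$. Thus
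\begin{equation}\label{eq:range}
0\le c_t^*\le 2d\Delta\qquad\text{for }0\le t\le T.
\end{equation}

\begin{lemma}\label{lem:total}
For every realizable sequence, $|W_0\cup W_1\cup\dots\cup W_T|\le K$.
\end{lemma}

\begin{proof}
Group the times $t$ by the value of $\lfloor c_t^*/\Delta\rfloor$. By \eqref{eq:range} there are at most $2d+1$ groups. If $s$ is the first time in the group of $t$, then every $a\in W_t$ satisfies
\[
c_s(a)\le c_t(a)<c_t^*+\Delta<c_s^*+2\Delta .
\]
By Lemma~\ref{lem:few} applied to $S_s$, each group contributes at most $N$ experts to the union.
\end{proof}

The learner uses at most $2T$ Laplace variables, which we may draw in advance. With probability at least $1-2Te^{-\epsilon B/6}=1-1/T$, all of them lie in $[-B,B]$. Fix any run in which this happens, and let $S$ be the realizable sequence it produces. The rest of the argument is deterministic, so it does not matter how the adversary chose $S$.

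The test succeeds whenever $m\ge\theta+2B$, so each epoch contains at most $\theta+2B+1$ mistakes. Conversely, when the test succeeds, the current expert has made at least $\theta-2B=3(2d+1)\Delta$ mistakes. Since $\lambda^r\ge(1+1/d)^{-d}>1/3$, its cost is at least $(2d+1)\Delta$ from then on. By \eqref{eq:range}, it is never a leader again.

It follows that different epochs use different experts. If the test of the $K$th epoch succeeded in some round $t$, then $K$ distinct former leaders would lie outside the nonempty set $W_t$, contradicting Lemma~\ref{lem:total}. So the epochs cover all $T$ rounds, and the run has at most $K(\theta+2B+1)$ mistakes. The runs with larger noise add at most $T\cdot(1/T)=1$ to the expectation. The expected number of mistakes is therefore at most
\[
K(\theta+2B+1)+1=O\left(\frac{dK^2}{\epsilon}\ln\frac{2KN}{\delta}+\frac K\epsilon\ln(2T)\right).
\]
Substituting $K\le2(d+1)^{d+2}$ and $\ln(KN)=O((d+1)^2)$ gives the stated bound. \qed

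\subsection{Proof of Lemma~\ref{lem:few}}\label{sec:few}

We need two facts about good sets (cf.\ \cite{MS14,MY26}): passing to their majorities lowers the dimension, and every large class contains one.

\begin{claim}\label{cl:dim}
$\Ldim(\cH_r)\le d-r$ for $0\le r\le d+1$. In particular, $\cH_{d+1}=\emptyset$.
\end{claim}

\begin{proof}
The case $r=0$ is the definition of $d$. Assume the claim for some $r\le d$, and suppose that $\cH_{r+1}$ shatters a tree of depth $d-r$. Fix a branch. It is consistent with $\maj(U)$ for some good $U\subseteq\cH_r$. Since $|U|\ge2$, some member of $U$ differs from $\maj(U)$ at some point, and goodness then forces $|U|/(d+1)>1$. The branch has at most $d$ points, so the number of members of $U$ consistent with it is at least
\[
|U|-d\cdot\frac{|U|}{d+1}=\frac{|U|}{d+1}>1 .
\]
Take two of them, and replace the leaf of the branch by a node holding a point where they differ. Doing this for every branch gives a tree of depth $d-r+1$ shattered by $\cH_r$, a contradiction.
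\end{proof}

\begin{claim}\label{cl:good}
Let $k\ge0$. Every finite class $\cF$ with $\Ldim(\cF)\le k$ and $|\cF|>(d+1)^k$ has a good subset.
\end{claim}

\begin{proof}
We use induction on $k$. For $k=0$ there is no such class, since two distinct predictors shatter a tree of depth $1$. Let $k\ge1$. If $\cF$ is not itself good, then some point $x$ splits it, by label, into two parts that each have size at least $|\cF|/(d+1)>(d+1)^{k-1}$. If both parts shattered trees of depth $k$, joining these trees under $x$ would give $\Ldim(\cF)>k$. So one part has dimension at most $k-1$, and by induction it has a good subset.
\end{proof}

\myparagraph{Concluding the proof of Lemma~\ref{lem:few}.}
Suppose that more than $N=(d+1)^{d+1}$ experts cost less than $c_S^*+2\Delta$. There are $d+1$ ranks, so we can choose $(d+1)^d+1$ of these experts with a common rank $r$. By Claims~\ref{cl:dim} and~\ref{cl:good}, their predictors include a good set $U$. Its majority $g$ lies in $\cH_{r+1}$. Since $\cH_{d+1}$ is empty, we have $r<d$, and $(g,r+1)$ is an expert.

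Whenever $g$ labels an example incorrectly, so do more than $\lambda|U|$ members of $U$. By averaging, some $f\in U$ has $\err_S(f)\ge\lambda\err_S(g)$. Then \eqref{eq:cost} gives
\[
c_S(g,r+1)\le c_S(f,r)-2\Delta<c_S^*,
\]
which contradicts the minimality of $c_S^*$. \qed

\end{document}
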